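\documentclass{amsart}
\usepackage{amssymb,amsmath,tikz}
\usepackage[shortlabels]{enumitem}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{con}[thm]{Conjecture}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\DeclareMathOperator{\Tk}{Tk}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Cmin}{\mathcal{C}_{\min}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\sm}{\smallsetminus}

\begin{document}

\title[Minimal Neural Codes and the Limits of Wheels]{Convexity of Minimal Neural Codes with Four Maximal Codewords, and the Limits of Wheels}
\author{Claude}
\date{Autonomous unpublished manuscript}

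\begin{abstract}
A neural code lists the sets of place cells that fire together, and it is convex if convex open place fields can produce it. Ahmed \emph{et al.}\ sorted the codes with four maximal codewords by their nerves, L9 to L28. They showed that local obstructions decide convexity for L9--L23, and that wheels decide it for minimal codes with nerve L24. We find how far both statements extend, by classifying the convex minimal codes with four maximal codewords. Exactly eight intersection patterns of the maximal codewords give a non-convex minimal code. Six contain a sprocket. The other two, which first occur on seven neurons, contain no wheel. Thus the first statement extends to just one more nerve, L27, and the second extends to minimal codes with any nerve but L28. Two further results allow any number of maximal codewords. If the maximal codewords share a neuron and their other intersections are indexed by the faces of a contractible simplicial complex, then the minimal code has no wheel, and it is convex exactly when that complex is a tree of simplices. Finally, sprockets decide convexity of minimal codes whose nerve has one $2$-simplex, whereas with two $2$-simplices even wheels do not suffice.

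\vspace{.1in}
\noindent{\bf Keywords:} Neural code, minimal code, nerve, convex, wheel, sprocket, local convexity

\vspace{.1in}
\noindent{\bf MSC Codes:} 05E45, 52A20, 92C20
\end{abstract}

\maketitle

\section{Introduction}

A \emph{place cell} is a neuron that is active while an animal is inside a particular region, the cell's \emph{place field}. Given place fields $U_1,\dots,U_n$, each location determines a \emph{codeword}, namely the set of cells active there, and these codewords form a \emph{neural code}. Place fields are commonly modeled by convex open sets, and the codes arising from such sets are called \emph{convex}.

Two standard certificates of non-convexity are the \emph{local obstructions} of Giusti and Itskov~\cite{Giusti} and the \emph{wheels} of Ruys de Perez \emph{et al.}~\cite{wheels}. A \emph{sprocket} is a kind of wheel that can be read off from the code. Local obstructions account for all non-convex codes with at most three maximal codewords~\cite{Johnston}, but not for all those with four~\cite{Lienkaemper}. The following conjecture is recorded in~\cite{Ahmed}.

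\begin{con}[Jeffs]\label{con:Jeffs}
For a code with at most four maximal codewords, convexity is equivalent to having neither a local obstruction nor a wheel.
\end{con}

The nerve of four maximal codewords is one of twenty simplicial complexes, named L9 to L28. Ahmed \emph{et al.}\ proved that local obstructions decide convexity for L9--L23, and that the conjecture holds for \emph{minimal} L24 codes~\cite[Theorems 3.1 and 3.3]{Ahmed}. A code is minimal if it is the smallest code without local obstructions on its simplicial complex. Such codes matter because, when one is convex, so is every code without local obstructions on the same complex. The conjecture had earlier been checked for minimal codes on six neurons~\cite[Table~1]{wheels}.

We determine the exact reach of these two theorems by classifying the convex minimal codes with four maximal codewords (Theorem~\ref{thm:main}). Local obstructions decide convexity for only one further nerve, L27. For minimal codes, the conjecture holds for every nerve other than L28, and there it fails for exactly two intersection patterns of the maximal codewords. The smallest codes with these patterns have seven neurons:
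\begin{align*}
\C_{\square}&=\{\mathbf{1245},\mathbf{12346},\mathbf{12357},\mathbf{1367},123,124,125,136,137,12,13,\varnothing\},\\
\C_{\triangle}&=\{\mathbf{12356},\mathbf{12457},\mathbf{13467},\mathbf{1234},123,124,125,134,136,147,12,13,14,\varnothing\}.
\end{align*}

Both belong to a large family of wheel-free minimal codes, with arbitrarily many maximal codewords, whose convex members we also classify (Theorem~\ref{thm:tree}). It follows that the number of non-convex patterns that wheels miss is doubly exponential in the number of maximal codewords.

Ahmed \emph{et al.}\ also showed that local obstructions decide convexity whenever the nerve has no $2$-simplex~\cite[Proposition 3.5]{Ahmed}. For minimal codes, we show that sprockets decide it when the nerve has one $2$-simplex, and that wheels can fail when it has two (Theorem~\ref{thm:triangles}). Our example has five maximal codewords, so it gives a negative answer to the question in~\cite[Remark 2.33]{Ahmed}. Table~\ref{tab:summary} collects these results.

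\begin{table}[ht]
\centering
\begin{tabular}{|lll|}\hline
Codes & Convexity criterion & Result\\\hline
L27, all codes & no local obstructions & Corollary~\ref{cor:reach}\\
L25 or L26, minimal & no sprockets & Theorem~\ref{thm:main}\\
L28, minimal & no sprockets, and not the pattern of $\C_\square$ or $\C_\triangle$ & Theorem~\ref{thm:main}\\
One $2$-simplex, minimal & no sprockets & Theorem~\ref{thm:triangles}(1)\\
Two $2$-simplices, minimal & absence of wheels is not sufficient & Theorem~\ref{thm:triangles}(2)\\\hline
\end{tabular}
\medskip
\caption{Main results, arranged by the nerve of the maximal codewords.}\label{tab:summary}
\end{table}

Our main non-convexity argument uses Tietze's principle that local convexity implies convexity~\cite{Tietze,Valentine} to show that certain unions of place fields must be convex. Unions were forced to be convex by other means in~\cite{Chan,JLY}, and covers of a convex set by convex sets were studied by Jeffs and Novik~\cite{JN}. Our constructions adapt the half-space and cap constructions of Cruz \emph{et al.}~\cite{Cruz}.

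Section~\ref{sec:prelim} gives background and describes minimal codes in terms of their maximal codewords. Section~\ref{sec:results} contains the theorems and their proofs, and Section~\ref{sec:discussion} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

We review codes (Section~\ref{sec:codes}) and wheels (Section~\ref{sec:wheels}), and then set up the language of flats and labelings (Sections~\ref{sec:flats} and~\ref{sec:labelings}).

\subsection{Neural codes}\label{sec:codes}

A \emph{code} $\C$ on $n$ neurons is a family of subsets of $[n]$ that includes $\varnothing$. We write sets as strings and print maximal codewords in bold. A code with exactly $m$ maximal codewords is \emph{$m$-maximal}. The subsets of codewords form a simplicial complex $\Delta(\C)$, whose facets are the maximal codewords.

Sets $U_1,\dots,U_n\subseteq\R^N$ form a \emph{realization} of $\C$ if $\C$ consists of the sets $\{i:x\in U_i\}$ for $x\in\R^N$. We put $U_\sigma=\bigcap_{i\in\sigma}U_i$, with $U_\varnothing=\R^N$. The code is \emph{convex} if it has a realization by convex open sets, and \emph{closed convex} if it has one by convex closed sets. The empty set counts as convex.

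A nonempty face of a simplicial complex $\Delta$ is \emph{mandatory} if its link is not contractible. The \emph{minimal code} $\Cmin(\Delta)$ consists of $\varnothing$ and the mandatory faces, which include the facets. A code $\C$ has a \emph{local obstruction} if it does not contain $\Cmin(\Delta(\C))$, and it is \emph{minimal} if it equals $\Cmin(\Delta(\C))$. We will use the following known facts.

\begin{lemma}\label{lem:known}
\hfill
\begin{enumerate}[(a)]
\item A convex code has no local obstructions~\cite{Giusti}. The converse holds for codes with at most three maximal codewords~\cite[Theorem 1.1]{Johnston}.
\item Every mandatory face is an intersection of facets~\cite[Lemma 1.4]{Curto}.
\item A code containing all intersections of its maximal codewords is convex~\cite[Theorem 1.2]{Cruz}.
\item If $\C$ is convex and $\C\subseteq\mathcal D\subseteq\Delta(\C)$, then $\mathcal D$ is convex~\cite[Theorem 1.3]{Cruz}.
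\end{enumerate}
\end{lemma}

The \emph{nerve} of a code is the simplicial complex whose faces are the sets of maximal codewords with a common neuron. We use the names of~\cite[Figure 1]{Ahmed} for nerves on four vertices. The complexes L24, L25, L26, and L27 have all six edges and, respectively, one, two, three, and four $2$-simplices, but no $3$-simplex. The full $3$-simplex is L28, and L9--L23 are the other fifteen complexes.

\subsection{Wheels and sprockets}\label{sec:wheels}

The next two definitions and lemma come from~\cite{wheels}.

\begin{defn}[Wheel]
A tuple $(\sigma_1,\sigma_2,\sigma_3,\tau)$ of subsets of $[n]$ is a \emph{wheel of a realization} if:
\begin{itemize}[leftmargin=5em]
\item[\textbf{W(i)}] $U_{\sigma_j}\cap U_{\sigma_k}=U_{\sigma_1}\cap U_{\sigma_2}\cap U_{\sigma_3}\neq\varnothing$ for $j\ne k$;
\item[\textbf{W(ii)}] $U_{\sigma_1}\cap U_{\sigma_2}\cap U_{\sigma_3}\cap U_\tau=\varnothing$;
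\item[\textbf{W(iii)}] if $U_\tau$ and the three sets $U_{\sigma_k}\cap U_\tau$ are convex, then some line segment from $U_{\sigma_1}\cap U_\tau$ to $U_{\sigma_3}\cap U_\tau$ meets $U_{\sigma_2}\cap U_\tau$.
\end{itemize}
It is a \emph{wheel of a code} if it is a wheel of all realizations of that code.
\end{defn}

We will rule out wheels using realizations by open sets, so it does not matter whether other realizations are admitted here. Write $\Tk(\sigma)$ for the set of codewords containing $\sigma$.

\begin{defn}[Sprocket]
A tuple $(\sigma_1,\sigma_2,\sigma_3,\tau)$ of faces of $\Delta(\C)$ is a \emph{sprocket} of $\C$, with \emph{witnesses} $\rho_1,\rho_3\in\Delta(\C)$, if:
\begin{itemize}[leftmargin=5em]
\item[\textbf{P(i)}] $\sigma_1\cup\sigma_2\cup\sigma_3\in\Delta(\C)$, and $\Tk(\sigma_j\cup\sigma_k)=\Tk(\sigma_1\cup\sigma_2\cup\sigma_3)$ for $j\neq k$;
\item[\textbf{P(ii)}] $\sigma_1\cup\sigma_2\cup\sigma_3\cup\tau\notin\Delta(\C)$;
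\item[\textbf{P(iii)}$_\circ$] $\sigma_k\cup\tau\in\Delta(\C)$ for $k=1,2,3$;
\item[\textbf{S(1)}] $\Tk(\sigma_k\cup\tau)\subseteq\Tk(\rho_k)$ for $k=1,3$;
\item[\textbf{S(2)}] $\Tk(\tau)\subseteq\Tk(\rho_1)\cup\Tk(\rho_3)$;
\item[\textbf{S(3)}] $\Tk(\rho_1\cup\rho_3\cup\tau)\subseteq\Tk(\sigma_2)$.
\end{itemize}
\end{defn}

\begin{lemma}[{\cite[Theorem 3.4 and Proposition 4.5]{wheels}}]\label{lem:wheels}
Every sprocket of a code is a wheel of that code, and no convex code has a wheel.
\end{lemma}

\subsection{Flats}\label{sec:flats}

From now on, $\Delta$ is a simplicial complex on $[n]$ with facets $F_j$ for $j\in J$, where $m=|J|\geq2$. In examples, neurons are digits and elements of $J$ are letters. For $S\subseteq J$ and $\sigma\subseteq[n]$, let
\[
F_S=\bigcap_{j\in S}F_j\qquad\text{and}\qquad A(\sigma)=\{j\in J:\sigma\subseteq F_j\},
\]
with $F_\varnothing=[n]$. Thus $\sigma\in\Delta$ exactly when $A(\sigma)\neq\varnothing$, and $A(\sigma\cup\sigma')=A(\sigma)\cap A(\sigma')$.

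\begin{defn}
A \emph{flat} is a set of the form $A(\sigma)$. It is \emph{proper} if it is not $J$. We call $\Delta$ \emph{coned} if $F_J\neq\varnothing$. The \emph{pattern} of $\Delta$ is its family of flats, up to relabeling $J$, together with whether $\Delta$ is coned. These terms apply to a code $\C$ through $\Delta(\C)$.
\end{defn}

Intersections of flats are flats, and $\varnothing$, $J$, and the singletons are flats. The smallest flat containing $S$ is $\overline S=A(F_S)$, and $F_{\overline S}=F_S$. If $T$ is a flat, then
\begin{equation}\label{eq:galois}
S\subseteq T\iff F_T\subseteq F_S .
\end{equation}
Conversely, any family of subsets of $J$ that is closed under intersection and contains $\varnothing$, $J$, and the singletons is the family of flats of some complex. Indeed, take one neuron for each nonempty proper member, take one for $J$ if a coned complex is wanted, and let $F_j$ consist of the neurons whose member contains $j$.

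\begin{ex}\label{ex:running}
Name the maximal codewords of $\C_\square$ by $F_a,F_b,F_c,F_d$, in the order listed. Then $A(1),\dots,A(7)$ are $abcd,abc,bcd,ab,ac,bd,cd$. For $\C_\triangle$ they are $abcd,abd,acd,bcd,ab,ac,bc$. Both codes are coned, which for $m=4$ means that the nerve is L28.
\end{ex}

A nonempty flat $S$ is \emph{missing} if $F_S\notin\Cmin(\Delta)$. By Lemma~\ref{lem:known}(b), the minimal code consists of $\varnothing$ and the sets $F_S$ for the nonempty flats $S$ that are not missing. Let $K_S$ be the simplicial complex of all subsets of flats strictly contained in $S$, and write $K=K_J$. If $\Delta$ is not coned, then $K$ is the nerve.

\begin{lemma}\label{lem:missing}
A flat $S$ with $|S|\geq 2$ is missing if and only if $F_S\neq\varnothing$ and $K_S$ is contractible. In particular:
\begin{enumerate}[(a)]
\item a flat all of whose subsets are flats is not missing, and this includes all flats of size one or two;
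\item a proper flat of size three is missing if and only if exactly two of its three pairs are flats;
\item $J$ is missing if and only if $\Delta$ is coned and $K$ is contractible.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue as in~\cite[Equation (2)]{Lienkaemper}. The facets of the link of $F_S$ are the sets $F_j\sm F_S$ for $j\in S$. Those indexed by a nonempty $R\subseteq S$ share a vertex exactly when $F_R\neq F_S$, that is, when $\overline R\neq S$. By the nerve lemma, the link is homotopy equivalent to $K_S$. This proves the first claim and (c).

In (a), either $F_S$ is a facet or $K_S$ is a sphere. In (b), we have $F_S\neq\varnothing$ because $S\ne J$, and $K_S$ is a graph on three vertices.
\end{proof}

A flat as in (b) that is missing will be called a \emph{path flat}, since (b) is the Path-of-Facets Condition of~\cite{Johnston,Ahmed}. When we write a path flat as $abc$, we mean that $ab$ and $bc$ are flats and $ac$ is not.

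\begin{lemma}\label{lem:wheelflats}
Suppose that $(\sigma_1,\sigma_2,\sigma_3,\tau)$ satisfies W(i) and W(ii) in a realization of a code with complex $\Delta$. Put $A_k=A(\sigma_k)$ and $B=A(\tau)$. Then the pairwise intersections of $A_1,A_2,A_3$ all equal one nonempty set $Z$, and $Z\cap B=\varnothing$. Hence $B\neq J$, and the sets $A_k\cap B$ are pairwise disjoint.
\end{lemma}

\begin{proof}
Let $Z=A_1\cap A_2\cap A_3$. It is nonempty because W(i) makes $\sigma_1\cup\sigma_2\cup\sigma_3$ a face. For each $j\in J$, choose a point $p_j$ with codeword $F_j$, so that $p_j\in U_\sigma$ exactly when $j\in A(\sigma)$. The remaining claims follow by evaluating W(i) and W(ii) at these points.
\end{proof}

\subsection{Labelings}\label{sec:labelings}

A \emph{labeling} is a map $\ell$ from a convex open set $X\subseteq\R^N$ to the nonempty subsets of $J$ that takes every singleton as a value. Its values are called \emph{labels}. For any $S\subseteq J$, put
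\[
V_S=\{x\in X:\ell(x)\subseteq S\}.
\]
Then $V_J=X$ and $V_S\cap V_T=V_{S\cap T}$, and $V_S$ is empty only for $S=\varnothing$.

\begin{lemma}\label{lem:labeling}
The code $\Cmin(\Delta)$ is convex if and only if there is a labeling such that
\begin{enumerate}
\item $V_S$ is convex and open for every flat $S$, and
\item $\overline T$ is not missing for any label $T$.
\end{enumerate}
If such a labeling exists, then there is one in which every label is a flat.
\end{lemma}

\begin{proof}
Suppose that such a labeling is given. After intersecting $X$ with a large open ball, we may assume that $X$ is bounded. Put $U_i=V_{A(i)}$. The codeword at $x\in X$ is $F_{\ell(x)}$, and the codeword at any other point is $\varnothing$. So these convex open sets realize a subcode of $\Cmin(\Delta)$ containing every facet, and Lemma~\ref{lem:known}(d) applies.

Conversely, take a convex realization and let $X=U_{F_J}$. The codeword at $x\in X$ is $F_S$ for a unique nonempty flat $S$, which is not missing. Set $\ell(x)=S$. By~\eqref{eq:galois}, we have $V_T=U_{F_T}$ for every flat $T$.
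\end{proof}

\section{Results}\label{sec:results}

For $J=\{a,b,c,d\}$, a family of flats is determined by its pairs and triples. Five families, each taken up to relabeling $J$, are exceptional:
\[
\begin{array}{c|l|l}
 & \text{pairs} & \text{triples}\\\hline
\E_1 & ab,\ bc,\ ad,\ bd,\ cd & abc\\
\E_2 & ab,\ bc,\ ad,\ bd,\ cd & abc,\ abd\\
\E_3 & ab,\ bc,\ ad,\ bd,\ cd & abc,\ abd,\ bcd\\
\E_4 & ab,\ ac,\ bc,\ bd,\ cd & abc,\ bcd\\
\E_5 & \text{all six} & abd,\ acd,\ bcd
\end{array}
\]
They come from the three ways in which four distinct points can span a plane (Figure~\ref{fig:three}). By Example~\ref{ex:running}, the flats of $\C_\square$ form $\E_4$ and those of $\C_\triangle$ form $\E_5$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.05]
\begin{scope}
\filldraw[fill=gray!25,thick] (0,0)--(2,0)--(1,1.6)--cycle;
\draw[thick] (1,0)--(1,1.6);
\node[left] at (0,0){$a$};\node[below] at (1,0){$b$};
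\node[right] at (2,0){$c$};\node[above] at (1,1.6){$d$};
\node at (1,-.85){$\E_1,\ \E_2,\ \E_3$};
\end{scope}
\begin{scope}[xshift=4cm]
\filldraw[fill=gray!25,thick] (0,.8)--(1,0)--(2,.8)--(1,1.6)--cycle;
\draw[thick] (1,0)--(1,1.6);
\node[left] at (0,.8){$a$};\node[above] at (1,1.6){$b$};
\node[below] at (1,0){$c$};\node[right] at (2,.8){$d$};
\node at (1,-.85){$\E_4$};
\end{scope}
\begin{scope}[xshift=8cm]
\filldraw[fill=gray!25,thick] (0,0)--(2,0)--(1,1.6)--cycle;
\draw[thick] (0,0)--(1,.6)--(2,0);\draw[thick] (1,.6)--(1,1.6);
\node[left] at (0,0){$a$};\node[right] at (2,0){$b$};
\node[above] at (1,1.6){$c$};\node[below] at (1,.55){$d$};
\node at (1,-.85){$\E_5$};
\end{scope}
\end{tikzpicture}
\caption{The triangulated polygons behind the exceptional families. In each picture, the simplices with vertices in any one flat have a convex union.}\label{fig:three}
\end{figure}

\begin{thm}[Main result: minimal $4$-maximal codes]\label{thm:main}
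Let $\C$ be a minimal code with four maximal codewords.
\begin{enumerate}
\item If the flats of $\C$ form $\E_1$, $\E_2$, or $\E_3$, then $\C$ has a sprocket and is non-convex, whether or not it is coned.
\item If $\C$ is coned and its flats form $\E_4$ or $\E_5$, then $\C$ is non-convex but has no wheel.
\item In all other cases, $\C$ is convex.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:reach}
\hfill
\begin{enumerate}
\item Let $\Delta$ have four facets. Every code with complex $\Delta$ and no local obstructions is convex if and only if $\Delta$ has none of the eight patterns in Theorem~\ref{thm:main}(1)--(2).
\item The nerves on four vertices for which every code without local obstructions is convex are exactly L9--L23 and L27.
\item The minimal codes that violate Conjecture~\ref{con:Jeffs} are exactly those with the pattern of $\C_\square$ or $\C_\triangle$. They all have nerve L28 and at least seven neurons.
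\end{enumerate}
\end{cor}

\begin{proof}
Part (1) follows from the theorem and Lemma~\ref{lem:known}(d). The non-coned patterns $\E_1,\E_2,\E_3$ have nerves L24, L25, L26, and the five coned patterns have nerve L28. This gives (2).

The first claim of (3) follows from the theorem and Lemmas~\ref{lem:known}(a) and~\ref{lem:wheels}. Each of $\E_4$ and $\E_5$ has six proper flats that are not intersections of larger flats, namely those listed in Example~\ref{ex:running}. Each of these must equal $A(i)$ for some neuron $i$, and a coned code has a further neuron with $A(i)=J$.
\end{proof}

The next two theorems allow any number of maximal codewords. A \emph{tree of simplices} is a simplicial complex built from a single vertex by repeatedly attaching a new simplex along one existing vertex. Equivalently, by the decomposition of a graph into blocks, it is the complex of cliques of a connected graph in which the vertices of every cycle form a clique.

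\begin{thm}[A wheel-free family]\label{thm:tree}
Let $\C$ be a coned minimal code whose proper flats are exactly the faces of a contractible simplicial complex $K$. Then:
\begin{enumerate}
\item $\C$ has a realization by open sets that has no wheel, and so $\C$ has no wheel;
\item $\C$ is convex if and only if $K$ is a tree of simplices.
\end{enumerate}
\end{thm}

\begin{thm}[Nerves with one or two $2$-simplices]\label{thm:triangles}
\hfill
\begin{enumerate}
\item A minimal code whose nerve has exactly one $2$-simplex is convex if and only if it has no sprocket.
\item There is a minimal $5$-maximal code, whose nerve has exactly two $2$-simplices, that has no wheel and is neither convex nor closed convex.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:tree} is proved in Sections~\ref{sec:trees} and~\ref{sec:nowheel}. The same tools give Theorem~\ref{thm:main} in Section~\ref{sec:four}. Theorem~\ref{thm:triangles} is proved in Sections~\ref{sec:one} and~\ref{sec:two}.

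\subsection{Local convexity and trees of simplices}\label{sec:trees}

The following lemma is a form of Tietze's theorem~\cite{Tietze,Valentine}. We include a proof of the version we need.

\begin{lemma}\label{lem:tietze}
Let $X\subseteq\R^N$ be convex and open, and let $\Omega\subseteq X$ be connected and open. If every $z\in X$ has an open neighborhood $O$ such that $O\cap\Omega$ is convex, then $\Omega$ is convex.
\end{lemma}

\begin{proof}
Any two points of $\Omega$ are joined by a polygonal path in $\Omega$. So it suffices to show that $[p,q]\cup[q,r]\subseteq\Omega$ implies $[p,r]\subseteq\Omega$. We may assume that $p,q,r$ are not collinear, and we work in their plane.

Let $q_t=(1-t)q+tr$, and suppose that $[p,q_t]\not\subseteq\Omega$ for some $t\in[0,1]$. Since $\Omega$ is open, there is a least such $t$, and $t>0$. Let $z$ be the point of $[p,q_t]\sm\Omega$ nearest to $p$. Then $z\in X$ and $z\neq p,q_t$. Let $L$ be the line through $p$ and $q_t$. Every point near $z$ and strictly on the same side of $L$ as $q$ lies on a segment $[p,q_s]$ with $0\le s<t$, and hence in $\Omega$.

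Take a neighborhood $O$ of $z$ as in the hypothesis. The open set $O\cap\Omega$ meets $[p,z)$, so it contains a point $u$ strictly on the side of $L$ opposite to $q$. For small $\eta>0$, the point $z+\eta(z-u)$ is near $z$ on the side of $q$, so it also lies in $O\cap\Omega$. Convexity of $O\cap\Omega$ now gives $z\in\Omega$, a contradiction.
\end{proof}

Let $\Gamma$ be a simplicial complex with vertex set $J$. Call a labeling \emph{$\Gamma$-convex} if every label is a face of $\Gamma$ and $V_T$ is convex and open for every face $T$. Call $Y\subseteq J$ \emph{connected in $\Gamma$} if it induces a connected subcomplex.

\begin{lemma}\label{lem:connected}
In a $\Gamma$-convex labeling, $V_Y$ is convex and open for every $Y$ that is connected in $\Gamma$.
\end{lemma}

\begin{proof}
The set $V_Y$ is the union of the convex open sets $V_T$ over the faces $T\subseteq Y$, and $V_T$ contains the nonempty set $V_j$ for each $j\in T$. Hence $V_Y$ is open and connected. A point $z\in X$ has the open neighborhood $V_{\ell(z)}$. Its intersection with $V_Y$ is $V_{\ell(z)\cap Y}$, which is convex because $\ell(z)\cap Y$ is a face. Now apply Lemma~\ref{lem:tietze}.
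\end{proof}

\begin{prop}\label{prop:trees}
A $\Gamma$-convex labeling exists if and only if $\Gamma$ is a tree of simplices.
\end{prop}

\begin{proof}
\emph{Necessity.} Take a $\Gamma$-convex labeling. The vertex sets $Y$ of the components of $\Gamma$ partition $X$ into nonempty open sets $V_Y$, so $\Gamma$ is connected.

Suppose that a cycle of $\Gamma$ has two non-adjacent vertices $u,v$. Let $Y$ and $Y'$ be the vertex sets of its two arcs from $u$ to $v$. By Lemma~\ref{lem:connected}, the set $V_Y\cap V_{Y'}=V_{uv}$ is convex. But $uv$ is not a label, so $V_{uv}$ is the disjoint union of the nonempty open sets $V_u$ and $V_v$. This is impossible, and so the vertices of every cycle form a clique.

Suppose next that some clique is not a face, and let $Y$ be a minimal such clique. Then $V_Y$ is convex by Lemma~\ref{lem:connected}, and it is the union of the convex open sets $V_{Y\sm\{y\}}$ for $y\in Y$. The nerve of this cover is the boundary of a simplex, which contradicts the nerve lemma. So every clique is a face, and $\Gamma$ is a tree of simplices.

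\emph{Sufficiency.} Let $X=\{(x,y)\in\R^J\times\R: y>|x|^2\}$. We follow the construction of $\Gamma$, starting from the constant labeling of $X$ by the first vertex. Throughout, we maintain this extra property:
\begin{itemize}
\item[$(*)$] for each vertex $j$ used so far, $V_j$ contains all points of $X$ near some boundary point of $X$.
\end{itemize}
Suppose that the simplex $D\cup\{w\}$ is to be attached at $w$, where $D$ is the set of new vertices. The affine maps $(x,y)\mapsto(x-p,\,y-2p\cdot x+|p|^2)$ preserve $X$ and act transitively on its boundary. So we may assume that $V_w$ contains all points of $X$ near the origin.

For $u\in D$ and a small $\delta>0$, define
\begin{gather*}
\lambda_u(x)=x_u-\frac1{|D|}\sum_{v\in D}x_v,\\
P_u=\{(x,y)\in X: y\leq\delta^2+\delta\lambda_u(x)\},\qquad Q=\{(x,y)\in X: y<\delta^2\},
\end{gather*}
and let $P=\bigcup_{u\in D}P_u$. The functions $\lambda_u$ sum to zero, so $Q\subseteq P$. Since $|\lambda_u(x)|\le|x|$, points of $P$ satisfy $|x|<2\delta$ and $0<y<3\delta^2$. Thus $P\subseteq V_w$ when $\delta$ is small.

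Keep the old labels outside $P$. Give $z\in P$ the label $\{u\in D:z\in P_u\}$, with $w$ added if $z\notin Q$. Every label is then a face of the enlarged complex, and the new sets are
\[
V'_T=\begin{cases}
V_T\sm P & \text{if $T$ is an old face},\\
V_w\sm\bigcup_{u\in D\sm T}P_u & \text{if } w\in T\subseteq D\cup\{w\},\\
Q\sm\bigcup_{u\in D\sm T}P_u & \text{if } T\subseteq D.
\end{cases}
\]
Each is the intersection of a convex open set with open half-spaces.

For small $\delta$, the old vertices still satisfy $(*)$. For $u\in D$, consider the boundary point $(re_u,r^2)$, where $e_u$ is the coordinate vector and $r$ is slightly less than $\delta$. It satisfies $r^2<\delta^2$, and $r^2>\delta^2-\delta r/|D|=\delta^2+\delta\lambda_v(re_u)$ for every $v\in D\sm\{u\}$. So all nearby points of $X$ have label $\{u\}$, which gives $(*)$ for $u$.
\end{proof}

\begin{cor}\label{cor:certificate}
Suppose that $\Gamma$ is a tree of simplices on $J$ such that every nonempty flat of $\Delta$ is connected in $\Gamma$, and $\overline T$ is not missing for any nonempty face $T$ of $\Gamma$. Then $\Cmin(\Delta)$ is convex.
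\end{cor}

\begin{proof}
Proposition~\ref{prop:trees} gives a $\Gamma$-convex labeling. It satisfies condition (1) of Lemma~\ref{lem:labeling} by Lemma~\ref{lem:connected}, and condition (2) by hypothesis.
\end{proof}

\subsection{Codes without wheels}\label{sec:nowheel}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
By Lemma~\ref{lem:missing}(a) and (c), the only missing flat is $J$. So Lemma~\ref{lem:labeling} says that $\C$ is convex if and only if there is a $K$-convex labeling. Part (2) now follows from Proposition~\ref{prop:trees}.

For part (1), we use the half-space construction of~\cite{Cruz}. Take the hyperplane $X=\{x\in\R^J:\sum_jx_j=1\}$ as the ambient space, with the labeling $\ell(x)=\{j:x_j\geq0\}$. Every nonempty subset of $J$ is a label, and $V_S$ is convex and open for \emph{every} $S\subseteq J$. Put
\[
\Omega=\bigcup_{T\in K}V_T\qquad\text{and}\qquad U_i=V_{A(i)}\cap\Omega .
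\]
The codeword at $x$ is $F_{\ell(x)}$ if $\ell(x)\in K$, and $\varnothing$ otherwise. So these open sets realize $\C$.

Suppose that $(\sigma_1,\sigma_2,\sigma_3,\tau)$ satisfies W(i) and W(ii), and use the notation of Lemma~\ref{lem:wheelflats}. The flat $B$ is proper, so $V_B\subseteq\Omega$. Therefore $U_\tau=V_B$ and $U_{\sigma_k}\cap U_\tau=V_{A_k\cap B}$, and these sets are convex. Any segment from $V_{A_1\cap B}$ to $V_{A_3\cap B}$ lies in the convex set $V_{(A_1\cup A_3)\cap B}$. That set is disjoint from $V_{A_2\cap B}$, because the sets $A_k\cap B$ are pairwise disjoint. So W(iii) fails.
\end{proof}

\begin{ex}[Example~\ref{ex:running} continued]
For $\C_\square$, the complex $K$ is the middle picture in Figure~\ref{fig:three}. The sets $abd$ and $acd$ are connected in $K$. So in a convex realization, Lemma~\ref{lem:connected} would make both $U_4\cup U_6$ and $U_5\cup U_7$ convex. Their intersection, however, is the disconnected set $U_{45}\cup U_{67}$.
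\end{ex}

\begin{cor}\label{cor:count}
For $m\geq6$, at least $2^{\binom{m-1}{\lfloor m/2\rfloor}}/m!$ patterns on $m$ maximal codewords have a minimal code that is non-convex and has no wheel.
\end{cor}

\begin{proof}
Let $k=\lfloor m/2\rfloor$. On $m-1$ vertices, take all sets of size less than $k$ together with any family of $k$-sets, and let $K$ be the cone over this complex. Then $K$ is contractible. It has all possible edges but is not a simplex, so it is not a tree of simplices. As noted in Section~\ref{sec:flats}, the faces of $K$ are the proper flats of a coned complex, to whose minimal code Theorem~\ref{thm:tree} applies. Each pattern arises from at most $m!$ choices of $K$.
\end{proof}

\subsection{Minimal codes with four maximal codewords}\label{sec:four}

The sprocket that Ahmed \emph{et al.}\ found for L24 codes~\cite[Theorem 3.19]{Ahmed} works for other nerves as well.

\begin{lemma}\label{lem:sprocket}
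Suppose that $abc$ is a path flat and that $ad$, $bd$, and $cd$ are flats for some $d\notin abc$. Then $(F_{ad},F_{bd},F_{cd},F_{abc})$ is a sprocket of $\Cmin(\Delta)$, with witnesses $F_{ab}$ and $F_{bc}$.
\end{lemma}

\begin{proof}
For $\sigma\neq\varnothing$, the set $\Tk(\sigma)$ consists of the codewords $F_R$ with $R\subseteq A(\sigma)$ a nonempty flat that is not missing. Also, $A(F_S\cup F_T)=S\cap T$ for flats $S$ and $T$.

The flats $ad,bd,cd$ meet pairwise in $d$, which lies outside $abc$, and they meet $abc$ in $a,b,c$, respectively. This gives P(i), P(ii), and P(iii)$_\circ$. Condition S(1) holds because $a\in ab$ and $c\in bc$. Condition S(2) holds because every flat in $abc$ that is not missing lies in $ab$ or in $bc$. Finally, S(3) holds because $ab\cap bc\subseteq bd$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (1) follows from Lemmas~\ref{lem:sprocket} and~\ref{lem:wheels}. In part (2), the proper flats are the faces of a triangulated polygon in Figure~\ref{fig:three}. This complex is contractible, and it is not a tree of simplices because two of its facets share an edge. So Theorem~\ref{thm:tree} applies.

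For part (3), assume that $\C$ is not as in (1) or (2). We use Lemma~\ref{lem:missing} throughout, along with the following observation.
\begin{itemize}
\item[$(\dagger)$] If an edge of $K$ lies on a cycle but in no $2$-simplex, then $K$ is not contractible, so $J$ is not missing.
\end{itemize}
In most cases we name the facets of a complex $\Gamma$ to which Corollary~\ref{cor:certificate} applies.

\smallskip
\textbf{Case 1: No flat is missing.} Then $\C$ is convex by Lemma~\ref{lem:known}(c).

\smallskip
\textbf{Case 2: There is a path flat $abc$.} Since $ac$ is not a flat, neither is $acd$. If $ad,bd,cd$ were all flats, the flats would form $\E_1$, $\E_2$, or $\E_3$. This leaves three subcases.

\emph{Case 2a: Neither $ad$ nor $cd$ is a flat.} Let $\Gamma$ have facets $ab,bc,bd$. Every flat with two or more elements contains $b$, so it is connected in $\Gamma$. We must check that $\overline{bd}$ is not missing, which is clear if $bd$ is a flat. If $\overline{bd}$ is $abd$ or $bcd$, then only one pair in this triple is a flat. If $\overline{bd}=J$, then $d$ is an isolated vertex of $K$. In neither case is $\overline{bd}$ missing.

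\emph{Case 2b: Exactly one of $ad$ and $cd$ is a flat.} By symmetry, let it be $ad$. If neither $bd$ nor $bcd$ is a flat, let $\Gamma$ be the path with edges $ad,ab,bc$. These edges are flats, and the only other possible flats of size two or three are $abc$ and $abd$, which are connected in $\Gamma$.

Otherwise, let $\Gamma$ have facets $abd$ and $bc$. The disconnected sets are $ac$, $cd$, and $acd$, and none is a flat. It remains to check $\overline{bd}$ and $\overline{abd}$. Either $\overline{bd}=bd$, or $\overline{bd}=bcd$ and only one pair in this triple is a flat. So $\overline{bd}$ is not missing. If $abd$ is a flat, then so is its intersection $bd$ with $\overline{bd}$, and all three pairs in $abd$ are flats. If $abd$ is not a flat, then $\overline{abd}=J$, and $(\dagger)$ applies to the edge $ad$ on the cycle $a,b,d$. So $\overline{abd}$ is not missing.

\emph{Case 2c: Both $ad$ and $cd$ are flats, but $bd$ is not.} Then $abd$ and $bcd$ are not both flats, and by symmetry we may assume that $abd$ is not. By $(\dagger)$, applied to the edge $ad$ on the cycle $a,b,c,d$, the flat $J$ is not missing.

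Here we use sectors, as in the examples of~\cite{Cruz,GP}. Label the center of an open disk by $J$, and label its other points by their polar angle in degrees:
\[
\begin{array}{c|c|c|c|c|c|c|c}
(0,30)&[30,90]&(90,120)&[120,150]&(150,180)&[180,240]&(240,270)&[270,360]\\\hline
a&ab&b&bc&c&cd&d&ad
\end{array}
\]
Every label is a flat that is not missing. Each nonempty proper flat $S$ is a singleton or one of $ab,bc,cd,ad,abc,bcd$, and in each case $V_S$ is an open sector of angle at most $180^\circ$. So $\C$ is convex by Lemma~\ref{lem:labeling}.

\smallskip
\textbf{Case 3: The only missing flat is $J$.} Then $\C$ is coned, $K$ is contractible, and there is no path flat. For every nonempty face $T$ of $K$, the flat $\overline T$ is proper and hence not missing. So it suffices to find a tree of simplices $\Gamma\subseteq K$ on $J$ in which all nonempty flats are connected. Let $t$ be the number of flats of size three. We have $t\leq3$, since otherwise $K$ is a sphere.

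If $t\leq1$, then $K$ is a tree or a triangle with one edge attached at a vertex. Take $\Gamma=K$.

If $t=2$, call the triples $abc$ and $bcd$. Then $bc$ is a flat, and by $(\dagger)$ the pair $ad$ is not. In each of the two triples, either one or three pairs are flats. They cannot both have three, as that gives $\E_4$. So we may assume that neither $bd$ nor $cd$ is a flat. Let $\Gamma$ have facets $abc$ and $bd$.

If $t=3$, call the triples $abd,acd,bcd$. Their intersections $ad,bd,cd$ are flats. As there is no path flat, $ab,ac,bc$ are flats too. This is $\E_5$, which was excluded.
\end{proof}

All of the non-convexity in Theorem~\ref{thm:main} depends on the place fields being open. For the code of~\cite{Lienkaemper}, whose flats form $\E_3$, this was observed in~\cite{Cruz}.

\begin{prop}\label{prop:closed}
Every minimal code with at most four maximal codewords is convex or closed convex.
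\end{prop}

\begin{proof}
By Lemma~\ref{lem:known}(a) and Theorem~\ref{thm:main}, only the eight exceptional patterns need to be considered. In the corresponding polygon of Figure~\ref{fig:three}, let $U_i$ be the union of the closed simplices with vertices in $A(i)$. Each $U_i$ is closed and convex. The codeword on the relative interior of a simplex $T$ is $F_T$, and the codeword outside the polygon is $\varnothing$.

Each nonempty proper flat that is not missing is one of these simplices, and no missing flat is. A simplex fails to be a flat only for $\E_1$ and $\E_2$, where at least one triangle has $\overline T=J$. These are also the only exceptional cases in which $F_J$ can be a nonempty codeword, and in them $J$ is not missing. So the sets $U_i$ realize the minimal code.
\end{proof}

\begin{remark}
Minimality is needed here: Liu~\cite{Liu} gave a non-minimal $4$-maximal code without local obstructions that is neither convex nor closed convex. By Theorem~\ref{thm:triangles}(2), the number four cannot be raised either.
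\end{remark}

\subsection{Nerves with one $2$-simplex}\label{sec:one}

The following construction realizes a single path flat inside an arbitrary graph, provided that the configuration of Lemma~\ref{lem:sprocket} is absent.

\begin{lemma}\label{lem:graph}
Let $G$ be a graph on $J$, where $m\geq4$, that has edges $ab$ and $bc$ but not $ac$. Suppose that no vertex is adjacent to all of $a,b,c$. Then there is a labeling such that:
\begin{enumerate}
\item every label is a vertex, an edge, or $J$, and every edge is a label;
\item $V_T$ is convex and open whenever $T$ is a vertex, an edge, or $abc$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J'=J\sm abc$ and $X=\{(t,x)\in\R\times\R^{J'}: x_v>0\text{ for all }v\}$. For $v\in J'$, set $(\alpha_v,\gamma_v)=(1,4)$ if $v$ is adjacent to both $a$ and $b$, and $(\alpha_v,\gamma_v)=(4,1)$ otherwise. By hypothesis, every common neighbor of $b$ and $c$ gets $(4,1)$. Put
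\[
\alpha(x)=\sum_v\alpha_vx_v,\qquad \gamma(x)=\sum_v\gamma_vx_v,\qquad \varepsilon=\frac1{16m}.
\]
Coordinates smaller than $\varepsilon$ contribute less than $1/4$ in total to either sum.

Let $\mathcal G$ consist of $\varnothing$, the vertices, the edges, and $abc$. This family is closed under intersection. For $T\in\mathcal G$, let $W_T\subseteq X$ be the convex open set defined by those of the following inequalities that apply:
\[
\begin{array}{lll}
\text{(i)} & x_v<\varepsilon & \text{for each } v\in J'\sm T,\\
\text{(ii)} & t<1 & \text{if } c\notin T,\\
\text{(iii)} & t>-1 & \text{if } a\notin T,\\
\text{(iv)} & t<\alpha(x)-2 & \text{if } b,c\notin T,\\
\text{(v)} & t>2-\gamma(x) & \text{if } a,b\notin T.
\end{array}
\]

We claim that $W_T\cap W_{T'}=W_{T\cap T'}$. The inclusion $\supseteq$ is clear. So let $(t,x)\in W_T\cap W_{T'}$. Only (iv) and (v) can apply to $T\cap T'$ without applying to $T$ or $T'$.

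Suppose that (iv) does so. After swapping $T$ and $T'$ if needed, we have $b\in T\sm T'$ and $c\in T'\sm T$, and then $a\notin T'$. So (ii) and (v) hold, and they give $\gamma(x)>1$. Each $v\in T\cap T'$ is a common neighbor of $b$ and $c$, so it has weights $(4,1)$. All other coordinates are smaller than $\varepsilon$. Hence $\sum_{v\in T\cap T'}x_v>3/4$, and so $\alpha(x)>3$. Now $t<1<\alpha(x)-2$, which is (iv).

The argument for (v) is the mirror image. There (iii) and (iv) give $\alpha(x)>1$, and each $v\in T\cap T'$ has weights $(1,4)$. So $\gamma(x)>3$ and $t>-1>2-\gamma(x)$. This proves the claim.

Next, $W_\varnothing$ is empty, since (ii) and (v) give $\gamma(x)>1$ while (i) gives $\gamma(x)<1/4$. The sets $W_a,W_b,W_c$ are nonempty: take $x$ small and $t=-3,0,3$, respectively. So is $W_v$ for $v\in J'$: take $t=0$, $x_v=3$, and the other coordinates small. Finally, $W_{abc}=W_{ab}\cup W_{bc}$, because every $t$ satisfies (ii) or (iii).

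Label each point of $X$ by the smallest $T\in\mathcal G$ for which it lies in $W_T$, or by $J$ if there is none. Then $V_T=W_T$ for $T\in\mathcal G$, and $abc$ is not a label. Each edge $uv$ is a label, since the connected set $V_{uv}$ is not the union of the disjoint nonempty open sets $V_u$ and $V_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triangles}(1)]
By Lemma~\ref{lem:wheels}, we need only show that a code $\C$ as in the theorem is convex if it has no sprocket. By Lemma~\ref{lem:known}(a), we may assume $m\geq4$. Then $\C$ is not coned, so $J$ is not missing.

Proper flats are faces of the nerve, so the only flat that can be missing is the unique $2$-simplex. If it is not missing, apply Lemma~\ref{lem:known}(c). Otherwise it is a path flat $abc$. Let $G$ be the graph whose edges are the flats of size two. By Lemma~\ref{lem:sprocket}, no vertex of $G$ is adjacent to all of $a,b,c$. So $\C$ is convex by Lemmas~\ref{lem:graph} and~\ref{lem:labeling}.
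\end{proof}

\subsection{A nerve with two $2$-simplices}\label{sec:two}

Two path flats can force disjoint place fields to cross. A crossing argument of this kind was used by Jeffs, Lienkaemper, and Youngs for a code with nine maximal codewords~\cite[Proposition 3.6]{JLY}. We show that five maximal codewords suffice, and that no wheel detects the crossing.

\begin{proof}[Proof of Theorem~\ref{thm:triangles}(2)]
Consider the code
\[
\C_\times=\{\mathbf{1235},\mathbf{1347},\mathbf{148},\mathbf{2568},\mathbf{267},13,14,25,26,7,8,\varnothing\},
\]
with maximal codewords $F_a,\dots,F_e$ in the order listed. The sets $A(1),\dots,A(8)$ are
\[
abc,\quad ade,\quad ab,\quad bc,\quad ad,\quad de,\quad be,\quad cd,
\]
and these are all of the proper flats with two or more elements. So the $2$-simplices of the nerve are $abc$ and $ade$. Both are path flats, and Lemma~\ref{lem:missing} shows that $\C_\times$ is minimal. The code has a symmetry that exchanges $b$ with $d$ and $c$ with $e$.

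\emph{The code is neither convex nor closed convex.} Take a realization by convex sets that are all open or all closed. Choose points $p_a,p_c,p_e$ with codewords $F_a,F_c,F_e$. The segment $[p_a,p_c]$ lies in $U_1\subseteq U_3\cup U_4$ and meets both $U_3$ and $U_4$. Being connected, it contains a point $p_b\in U_3\cap U_4\subseteq U_7$. In the same way, $[p_a,p_e]$ contains a point $p_d\in U_5\cap U_6\subseteq U_8$.

Now $[p_b,p_e]\subseteq U_7$ and $[p_d,p_c]\subseteq U_8$. These segments join two different vertices of the possibly degenerate triangle $p_ap_cp_e$ to the opposite sides, so they meet. But no codeword contains both $7$ and $8$.

\emph{The code has no wheel.} Suppose that $(\sigma_1,\sigma_2,\sigma_3,\tau)$ is a wheel of $\C_\times$, and use the notation of Lemma~\ref{lem:wheelflats}. We have $B\neq J$, and by the symmetry we may assume $B\neq ade$.

Let $G$ be the graph with edges $ab,bc,ad,de,be,cd$. No vertex is adjacent to all of $a,b,c$, so Lemma~\ref{lem:graph} gives a labeling. The sets $U_i=V_{A(i)}$ realize $\C_\times$, and all are open, including $U_2=V_{ad}\cup V_{de}$. In this realization, $U_\tau=V_B$ and the sets $U_{\sigma_k}\cap U_\tau=V_{A_k\cap B}$ are convex.

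By W(iii), the three disjoint sets $A_k\cap B$ are therefore nonempty. So $B=abc$, each $A_k$ contains exactly one of $a,b,c$, and $Z$ contains $d$ or $e$. Then some $A_k$ contains $bd$ or $ce$. The only flat containing either pair is $J$, which contains all of $a,b,c$. This is a contradiction.
\end{proof}

\section{Discussion}\label{sec:discussion}

For minimal codes, the scope of Conjecture~\ref{con:Jeffs} is now known exactly. Sprockets suffice except for the patterns of $\C_\square$ and $\C_\triangle$, where no wheel of any kind helps. The reason is condition W(ii), which requires $\tau$ to avoid some maximal codeword in the sense that $A(\tau)\neq J$. In these two codes, the only missing intersection of maximal codewords lies in all of them.

Theorem~\ref{thm:main} also settles every non-minimal $4$-maximal code outside the eight exceptional patterns. We have not classified the non-minimal codes that have one of these patterns, and these include the non-minimal L24 codes left open in~\cite{Ahmed}.

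For minimal codes with five maximal codewords, a classification would have to account for sprockets, for the convex unions of Lemma~\ref{lem:connected}, and for crossings as in $\C_\times$. We do not know whether these three phenomena are the only ones. Our example has eight neurons, so it does not resolve any of the 96 undecided minimal $5$-maximal codes on six neurons in~\cite[Table~1]{wheels}. The forced convexity in Lemma~\ref{lem:connected} and the criterion in Corollary~\ref{cor:certificate} give two new tests to try on them.

\end{document}
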